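# A Data-Rate Theorem for Presymptomatic Spread in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much private information rational agents need in order to hold back an epidemic by voluntary isolation. The setting is the mean-field game of Olmez et al., with identical agents and one presymptomatic stage, in which each agent also receives a noisy signal of her own state. The main result is a sharp data-rate theorem. If the signal, which may be adaptive, has Kullback–Leibler rates at most $\xi\log T$, then in every equilibrium the susceptible fraction at time $T$ is at most $\min\{s_0,(\mu+\xi)/\lambda\}+o(1)$ as $T\to\infty$, and this bound is attained. Here $s_0$ is the initial susceptible fraction, $\lambda$ the transmission rate, and $1/\mu$ the mean presymptomatic period. Hence no fixed signal of finite rate stops the epidemic short of herd immunity, although full observation stops it at once. For memoryless signals, the epidemic curve after an initial period is approximately the signal's receiver operating characteristic, up to a constant factor in time. For these signals, equilibria exist when the activity reward is constant or averaged over arbitrarily short periods.

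## I. INTRODUCTION

How much must people know about their own health for voluntary isolation to stop an epidemic? Olmez et al. [1] proposed a mean-field game (MFG) in which this question can be posed. An agent is rewarded for social activity and pays an altruistic cost for being active while infectious. If every agent sees her own state, nobody new is infected [1, Prop. 2]. If she sees only symptoms, a presymptomatic agent may behave like a susceptible one. A sequel [2] argued, from the best response to a constant infection risk, that this causes an epidemic. Both papers left the partially observed equilibrium open. Testing, which lies between the two extremes, was proposed in [1] as future work.

The difficulty is that the meaning of a test result depends on the epidemic. At prevalence $p$, a Bayesian agent needs a log-likelihood ratio of about $\log(1/p)$ before she isolates. Successful isolation lowers prevalence, which delays detection and restores transmission.

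This paper resolves that feedback for identical agents with a common prior and a fixed initial infected fraction. The conclusions hold in every equilibrium.

**Information needed to hold back an epidemic:** Suppose the initial growth rate $\lambda s_0-\mu$ is positive. To first order as $T\to\infty$, the least information rate that keeps new infections negligible up to time $T$ is
$$(\lambda s_0-\mu)\log T .$$
Theorem 1 also gives the best outcome for every smaller multiple of $\log T$. Adaptive testing within the same rate bound cannot improve on it. Under any fixed signal of finite rate, the final susceptible fraction is at most $1/R_0=\mu/\lambda$. The fully observed solution of [1] is therefore a singular limit.

**Shape of the epidemic:** For a memoryless signal, let $m(p)$ be the least probability of missing a presymptomatic agent at false-alarm probability $p$. After an initial period, the susceptible fraction follows $1/(R_0\,m(1/t))$, capped by its value at the end of that period. This holds to any prescribed accuracy, up to a constant factor in $t$ that does not depend on the signal (Theorem 2). For Gaussian noise, the whole curve has an explicit limit as the noise vanishes (Corollary 2).

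For memoryless signals, Theorem 3 gives an equilibrium in randomized strategies when the reward is constant, as in [2], or is the activity level averaged over periods of any positive length. Theorems 1 and 2 also cover the instantaneous reward of [1], but existence is not proved for that reward.

Among related models, existence is known for a fully observed contact-rate game [3], and for a discrete-time game with undiagnosed agents and conclusive diagnosis [4]. The latter paper also shows that agents take no precautions at low prevalence. Social rewards can produce multiple equilibria [5], and voluntary use of inaccurate tests is studied in [6]. Belief-space MFGs appear in [7] for unobserved immunity and in [8], [9] for sequential testing. That private prevention fades with prevalence is a classical idea [10], as are the tendency of behavior to hold the reproduction number near one [11] and the role of transmission before isolation [12]. The link between detection delay and Kullback–Leibler (KL) rate comes from quickest detection [13], [14]. The entropy argument below is modeled on the data-rate theorems of control [15], [16]. The contribution here is a sharp relation between information rate, time and epidemic size in equilibrium.

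Sec. II formulates the game. Sec. III treats general signals and Sec. IV memoryless ones. All proofs are in the Appendix.

## II. PROBLEM FORMULATION: MODELING

### A. Model for a single agent

**Dynamics:** The state $X_t$ is susceptible ($\mathbf s$), presymptomatic ($\mathbf a$), symptomatic ($\mathbf i$), recovered ($\mathbf r$) or dead ($\mathbf d$). An agent with activity $U_t\in[0,1]$ moves from $\mathbf s$ to $\mathbf a$ at rate $\lambda\beta_tU_t$, where $\beta_t$ is the aggregate activity of infected agents. The transitions $\mathbf a\to\mathbf i$, $\mathbf i\to\mathbf r$ and $\mathbf i\to\mathbf d$ have positive rates $\lambda^{\rm AI},\lambda^{\rm IR},\lambda^{\rm ID}$. As in [2], the transition $\mathbf a\to\mathbf r$ is allowed, at rate $\lambda^{\rm AR}\ge0$. Set
$$\mu:=\lambda^{\rm AI}+\lambda^{\rm AR},\qquad R_0:=\lambda/\mu .$$
The initial state is $\mathbf s$ with probability $s_0\in(0,1)$ and $\mathbf a$ with probability $a_0=1-s_0$. This is also each agent's prior.

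**Optimal control objective:** Given a reward $\alpha_t\in(0,1)$, the running cost is $-\alpha_tU_t$ in $\mathbf s$, $(1-\alpha_t)U_t$ in $\mathbf a$, and $1+(1-\alpha_t)U_t$ in $\mathbf i$. Costs are discounted at rate $\gamma>0$ and end with a terminal cost at recovery or death. A symptomatic agent knows her state, so she isolates. Let $\bar\phi$ be the expected discounted cost of a newly infected agent who isolates from then on. As in [1], assume $\bar\phi>0$.

**Information structure:** Besides symptoms, each agent observes private data. Let $(\Omega,(\mathcal Y_t),\mathsf P)$ describe the data of an agent who is never infected, including any private randomization. Throughout, $\mathsf E$ is expectation under $\mathsf P$.

**Definition 1.** A *signal* is an adapted real càdlàg process $L$ with $L_0=0$ such that $e^L$ is a martingale. From the infection time $\sigma$ on, the data of a presymptomatic agent have conditional density $e^{L_t-L_\sigma}$ with respect to $\mathsf P$. The signal has *rate at most $I$* if, for all $\sigma\le t$ and $\Delta=L_t-L_\sigma$,
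$$\mathsf E[\Delta e^{\Delta}\mid\mathcal Y_\sigma]\le I(t-\sigma),\qquad \mathsf E[-\Delta\mid\mathcal Y_\sigma]\le I(t-\sigma).\tag{1}$$
It is *memoryless* if $L$ is a Lévy process with respect to $(\mathcal Y_t)$.

The left sides in (1) are the two KL divergences between infected and healthy data. The partially observed setting of [1] corresponds to $L\equiv0$. Two other memoryless signals will be used.

1. *Gaussian signal.* The agent observes $\sqrt{2I}\,1_{[X_t=\mathbf a]}$ in white noise. Under $\mathsf P$, $L$ is a Brownian motion with drift $-I$ and variance $2I$ per unit time. Both KL rates equal $I$.
2. *Tests with false positives.* Positive results arrive at rate $k_0$ in $\mathbf s$ and $k_1$ in $\mathbf a$. The KL rates are $k_1\log(k_1/k_0)-k_1+k_0$ and $k_0\log(k_0/k_1)-k_0+k_1$.

In a general signal, the gain or testing intensity may depend on time and on past results, subject to (1).

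**Filter:** Put $Z_{\sigma,t}:=e^{L_t-L_\sigma-\mu(t-\sigma)}$ and
$$x_t:=s_0e^{-\lambda\int_0^t\beta_\sigma U_\sigma d\sigma},\qquad n_t:=\lambda\beta_tU_tx_t,\qquad y_t:=a_0Z_{0,t}+\int_0^tn_\sigma Z_{\sigma,t}\,d\sigma.\tag{2}$$
For $G\in\mathcal Y_t$, conditioning on the infection time shows that $\mathsf E[x_t1_G]$ is the probability that the data lie in $G$ and $X_t=\mathbf s$. The same holds for $y_t$ and $\mathbf a$. Thus $y_t/x_t$ is the posterior odds of $\mathbf a$ against $\mathbf s$. Up to an additive constant, the cost is
$$\mathsf J(U;\beta,\alpha)=\mathsf E\int_0^\infty e^{-\gamma t}\Big(U_t\big((1-\alpha_t)y_t-\alpha_tx_t\big)+\bar\phi\,n_t\Big)dt.\tag{3}$$

### B. Model for the mean-field

The susceptible and presymptomatic fractions are $S_t:=\mathsf Ex_t$ and $A_t:=\mathsf Ey_t$. Consistency requires
$$\beta_t=\mathsf E[U_ty_t]\quad\text{for a.e. }t.\tag{4}$$
As in [1], the activity level is the recovered fraction plus $\mathsf E[U_t(x_t+y_t)]$. Fix one of three reward rules:

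- **(R1)** $\alpha_t$ is a constant in $(0,1)$, as in [2].
- **(R2)** $\alpha_t$ is the activity level at time $t$, as in [1].
- **(R3)** $\alpha_t$ is the average activity level over the period $[jh_0,(j+1)h_0)$ containing $t$, for a fixed $h_0>0$.

Under each rule there is a nondecreasing function $\underline\alpha$, independent of the signal and the control, such that
$$0<\underline\alpha(t)\le\alpha_t\le1-\underline\alpha(t),\qquad t>0.\tag{5}$$
For (R2) and (R3), the reason is that by any positive time a definite fraction of the initially infected have recovered and a definite fraction have died.

### C. Mean-field game problem

A control is a progressively measurable process with values in $[0,1]$.

**Definition 2.** A *mean-field equilibrium* (MFE) consists of deterministic $[0,1]$-valued processes $\beta,\alpha$ and a control $U$ minimizing $\mathsf J(\cdot;\beta,\alpha)$, such that (4) and the reward rule hold.

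**Notation:** The transition rates, $\gamma$, $\bar\phi$, $s_0$ and the reward rule are fixed. Constants may depend on them and on the parameters $\varepsilon,\xi,\tau$ of a statement. They never depend on the signal or the MFE. By convention $1/0=\infty$.

## III. DATA-RATE THEOREM: GENERAL CASE

### A. Behavior of a single agent

An agent isolates when her odds of being infectious are high. She is fully active when both her odds and the prevalence are low. The thresholds can be chosen independently of the signal.

**Proposition 1.** For each $\tau>0$ there is $K_\tau\ge1$ such that, in every MFE, for a.e. $t\ge\tau$ and almost surely,
$$U_ty_t\le K_\tau,\qquad\text{and}\qquad U_t=1\ \text{ if }\ \max\{y_t,A_t\}<1/K_\tau.\tag{6}$$
Consequently,
$$\mathsf E[1-U_t]\le K_\tau A_t.\tag{7}$$

Theorems 1 and 2 use optimality only through (6). This is why the discount rate and the health costs do not appear in the limits below.

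### B. Mean-field game

**Theorem 1 (Data-rate theorem).** Let $\xi,\varepsilon>0$. For all sufficiently large $T$:

1. For every signal of rate at most $\xi\log T$, every MFE satisfies
$$S_T\le\min\Big\{s_0,\frac{\mu+\xi}{\lambda}\Big\}+\varepsilon.$$
2. There is a memoryless signal of rate at most $\xi\log T$ for which every MFE satisfies
$$S_T\ge\min\Big\{s_0,\frac{\mu+\xi}{\lambda}\Big\}-\varepsilon.$$

Over a horizon $T$, information at rate $I$ is thus worth, at best, an extra removal rate $I/\log T$. For a fixed signal, part 1 applies with every $\xi>0$, which gives the following.

**Corollary 1.** For every signal of finite rate, including $L\equiv0$, every MFE has $S_\infty\le1/R_0$.

**Remark 1.** The signal in part 2 has two components. Highly specific tests, at rate close to $\xi$, use nearly the whole budget. A Gaussian signal of rate $\sqrt{\log T}$ suppresses the initial wave.

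**Remark 2.** A test with no false positives has infinite rate. It acts like a symptom and increases $\mu$. By Corollary 1, tests with any positive false-positive rate leave the bound $1/R_0$ in force.

## IV. EPIDEMIC CURVE: MEMORYLESS CASE

### A. The receiver operating characteristic

Under steady incidence, the infection age of a presymptomatic agent is exponential with rate $\mu$. When her data are read backward from the present, their likelihood ratio against healthy data is
$$W:=\mu\int_0^\infty Z_{0,r}\,dr,\qquad\mathsf EW=1.$$
A *test* is a random variable $\psi$ with values in $[0,1]$. Define
$$m(p):=\min\{\mathsf E[(1-\psi)W]:\ \mathsf E\psi\le p\},\qquad0\le p\le1.\tag{8}$$
By the Neyman–Pearson lemma, a randomized threshold on $W$ attains the minimum. So $m$ depends only on $\mu$ and the law of $L$. The function $1-m$ is the receiver operating characteristic (ROC).

**Theorem 2 (ROC law).** For each $\varepsilon>0$ there is $C\ge1$ with the following property. Take any memoryless signal of rate at most $I$ and any MFE. Set
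$$t_0:=C(1+I)^2,\qquad\mathcal S(p):=\min\Big\{S_{t_0},\frac1{R_0\,m(p)}\Big\}.$$
Then
$$\mathcal S\Big(\frac1{Ct}\Big)-\varepsilon\ \le\ S_t\ \le\ \mathcal S\Big(\frac Ct\Big)+\varepsilon\qquad\text{for all }t\ge t_0.$$

At time $t$, the population behaves as if it used the best test with false-alarm probability of order $1/t$.

### B. A special case: Gaussian noise

**Corollary 2.** For the Gaussian signal of rate $I$, uniformly over all MFEs,
$$\lim_{I\to\infty}\ \sup_{0\le t\le\infty}\left|S_t-\min\Big\{s_0,\ \frac1{R_0\big(1-(1+t)^{-\mu/I}\big)}\Big\}\right|=0.$$

**Remark 3.** Suppose $R_0s_0>1$. The fully observed solution $S_t\equiv s_0$ is accurate until
$$\log t\approx\frac I\mu\log\frac{R_0s_0}{R_0s_0-1}.$$
After that, $S_t$ falls to $1/R_0$ with vanishing overshoot. Accurate information delays the epidemic exponentially, but the limits $I\to\infty$ and $t\to\infty$ do not commute.

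### C. Existence of an equilibrium

**Theorem 3.** Assume (R1) or (R3). For every law of a memoryless signal, there is a filtered probability space carrying a memoryless signal with that law and an MFE.

The filtration may be larger than that of $L$, which represents private randomization. Such controls are admissible in the wide sense of Fleming and Pardoux [17].

## V. CONCLUSIONS AND DIRECTIONS FOR FUTURE WORK

In this model, noisy private information can postpone infections and prevent overshoot, but it cannot end the epidemic before herd immunity. Theorem 1 gives the exact first-order trade-off between information and time. Existence under the instantaneous reward (R2) remains open. Other directions are several presymptomatic stages, contact tracing, and finite populations, where the infection can die out by chance while prevalence is low.

## APPENDIX

### A. Preliminary bounds

Write $K:=K_1$. By (2), $\dot S=-\mathsf En$ and $\dot A=\mathsf En-\mu A$, with $0\le\mathsf En\le\lambda\beta$. In an MFE, therefore,
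$$\beta_t\le A_t\le1,\qquad\int_0^\infty A_t\,dt\le\frac1\mu,\qquad\underline x:=s_0e^{-R_0}\le x_t\le1.\tag{9}$$

If $A_r>v$, then $A\ge ve^{-\mu h}$ on $[r,r+h]$. Hence, for $h,v>0$,
$$\#\Big\{j\ge0:\max_{[jh,(j+1)h]}A>v\Big\}\le\frac{2e^{\mu h}}{\mu hv}.\tag{10}$$

Suppose the signal has rate at most $I$. If $V\in[0,1]$ is $\mathcal Y_t$-measurable and $\mathsf EV\ge\frac12$, then for $\sigma\le t$,
$$\mathsf E[VZ_{\sigma,t}]\ge\tfrac14e^{-(2I+\mu)(t-\sigma)}.\tag{11}$$
To see this, put $w=\mathsf E[Ve^{L_t-L_\sigma}]$. By (1) and the data-processing inequality, the KL divergence of Bernoulli$(\mathsf EV)$ from Bernoulli$(w)$ is at most $I(t-\sigma)$. That divergence is at least $\frac12\log(1/w)-\log2$.

### B. Proof of Prop. 1

Define the non-adapted costates
$$q^{\mathbf a}_t=\bar\phi+\int_t^\infty e^{-\gamma(r-t)}Z_{t,r}(1-\alpha_r)U_r\,dr,$$
$$q^{\mathbf s}_t=\frac1{x_t}\int_t^\infty e^{-\gamma(r-t)}\big(n_rq^{\mathbf a}_r-\alpha_rU_rx_r\big)dr.$$
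We have $0\le\mathsf E[q_t^{\mathbf a}\mid\mathcal Y_t]\le\bar\phi+1/\gamma$. Since $\int_t^\infty n_r\,dr\le x_t$, also $-1/\gamma\le\mathsf E[q_t^{\mathbf s}\mid\mathcal Y_t]\le\bar\phi+1/\gamma$. Thus
$$\lambda\,\big|\mathsf E[q_t^{\mathbf a}-q_t^{\mathbf s}\mid\mathcal Y_t]\big|\le K':=\lambda(\bar\phi+2/\gamma).$$

Suppose $U+v$ is a control. The derivative of $x_r$ in the direction $v$ is $-x_r\lambda\int_0^r\beta_tv_t\,dt$, which is bounded by (9). Differentiating (3) and applying Fubini's theorem, optimality gives
$$\mathsf E\int_0^\infty e^{-\gamma t}v_t\Big((1-\alpha_t)y_t-\alpha_tx_t+\lambda\beta_tx_t(q_t^{\mathbf a}-q_t^{\mathbf s})\Big)dt\ge0.$$
Given $\mathcal Y_t$, the bracket has positive conditional mean on $G_1=\{(1-\alpha_t)y_t>1+K'\}$. It has negative conditional mean on $G_2=\{y_t+K'\beta_t<\alpha_tx_t\}$. The choices $v=-U1_{G_1}$ and $v=(1-U)1_{G_2}$ show that $U=0$ on $G_1$ and $U=1$ on $G_2$.

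By (5) and (9), this proves (6) with $K_\tau=(1+K')/(\underline\alpha(\tau)\underline x)$. Inequality (7) is trivial if $A_t\ge1/K_\tau$, and otherwise follows from Markov's inequality. ∎

### C. Proof of Theorem 1, part 1

Let $I=\xi\log T$. Since $S_T\le s_0$, it suffices to rule out
$$\lambda S_T>\mu+\xi+\lambda\varepsilon\tag{12}$$
for large $T$. Put $\delta=1/K$ and
$$F(y)=y\log^+(\delta/y),\qquad\Phi_t=\mathsf EF(y_t)\le1,\qquad z_t=\mathsf E[y_t1_{y_t<\delta}].$$
The quantity $\Phi_t$ measures the evidence that infected agents still lack. We show that under (12) it would exceed one.

**Step 1: Entropy balance.** We claim that for $t_1<t_2$,
$$\Phi_{t_2}-\Phi_{t_1}\ge\int_{t_1}^{t_2}\Big(\mathsf E\big[n_t\big(\log^+(\delta/y_t)-1\big)\big]-\mu\Phi_t-Iz_t\Big)dt.\tag{13}$$
The integrand is locally bounded, because $y_t\ge a_0Z_{0,t}$ and (1) bounds $\mathsf E|L_t|$.

Fix $\sigma$ and $h>0$. For $r\in[\sigma,\sigma+h]$ let $\Delta_r=L_{\sigma+h}-L_r$ and $\hat y_r=y_re^{\Delta_r}$. Then $\hat y$ is positive and absolutely continuous, with
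$$d\hat y_r/dr=n_re^{\Delta_r}-\mu\hat y_r,\qquad\hat y_{\sigma+h}=y_{\sigma+h}.$$
The inequality $(b-\Delta)^+\ge(b-\Delta)1_{b>0}$ and (1) give
$$\mathsf E\big[e^{\Delta_r}\log^+(\delta/\hat y_r)\mid\mathcal Y_r\big]\ge\log^+(\delta/y_r)-Ih\,1_{y_r<\delta}.\tag{14}$$
In particular, $\mathsf EF(\hat y_\sigma)\ge\Phi_\sigma-Ihz_\sigma$.

Next, $F'(y)\ge\log^+(\delta/y)-1$ and $yF'(y)\le F(y)$. The chain rule along $\hat y$, together with (14), yields
$$\Phi_{\sigma+h}-\Phi_\sigma\ge-Ihz_\sigma+\int_\sigma^{\sigma+h}\Big(\mathsf E\big[n_r\big(\log^+(\delta/y_r)-1-Ih\big)\big]-\mu\,\mathsf EF(\hat y_r)\Big)dr.$$
Divide by $h$, integrate over $\sigma\in[t_1,t_2]$, and let $h\downarrow0$. Since $F$ is bounded and continuous and $L$ is right-continuous, (13) follows.

**Step 2: Growth at low prevalence.** Choose $\eta\in(0,1)$ with $\xi/(1-\eta)\le\xi+\lambda\varepsilon/4$. Consider a.e. $t\in[1,T]$ with $A_t\le T^{\eta-1}$, where $T$ is large.

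By (6), $U_t=1$ on $\{y_t<\delta\}$, so $0<z_t\le\beta_t\le A_t$. Therefore
$$\Lambda:=\log(\delta/z_t)\ge(1-\eta)\log T-\log K,\qquad S':=\mathsf E[x_t1_{y_t<\delta}]\ge S_T-KT^{\eta-1}.$$
Two applications of Jensen's inequality on $\{y_t<\delta\}$ give
$$\Phi_t\le z_t\Lambda,\qquad\mathsf E[x_t\log^+(\delta/y_t)]\ge S'\log(\delta S'/z_t)\ge S'\Lambda-1.$$
For large $T$ we have $S'\Lambda\ge2$. The integrand in (13) is then at least
$$\lambda\beta_t(S'\Lambda-2)-\mu z_t\Lambda-Iz_t\ \ge\ z_t\Lambda\Big(\lambda S'-\mu-\frac{2\lambda+I}\Lambda\Big)\ \ge\ \frac{\lambda\varepsilon}2\Phi_t,$$
where the last step uses (12).

By (10) with $h=1$, there is an interval $[t_1,t_2]\subset[1,T]$ of length at least $cT^\eta$ on which $A\le T^{\eta-1}$. Since $A_1\ge a_0e^{-\mu}$, we may extend it to the left until $A_{t_1}=T^{\eta-1}$. Grönwall's inequality gives
$$1\ge\Phi_{t_2}\ge\Phi_{t_1}\exp(c\lambda\varepsilon T^\eta/2).\tag{15}$$

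**Step 3: Lower bound on $\Phi_{t_1}$.** Let $V=1_{\{y_{t_1}\le\delta/e\}}$ and $M=(2/\mu)\log T$. Then $\mathsf EV\ge\frac34$ and $\Phi_{t_1}\ge\mathsf E[Vy_{t_1}]$. If $t_1\le M+1$, the first term of $y_{t_1}$ in (2) and (11) give
$$\Phi_{t_1}\ge\tfrac14a_0e^{-(2I+\mu)(M+1)}.$$

Otherwise, let $\mathcal T=\{\sigma\in[t_1-M,t_1]:A_\sigma<\delta/4\}$. By (9), its measure is at least $M-4K/\mu$. On $[t_1-M,t_1]$, the function $\tilde A=\min\{A,\delta/4\}$ satisfies $d\tilde A/dt\le1_{\mathcal T}(\lambda\beta-\mu\tilde A)$ a.e. Hence
$$T^{\eta-1}=\tilde A_{t_1}\le e^{4K}T^{-2}+\lambda\int_{\mathcal T}\beta_\sigma\,d\sigma,$$
so $\lambda\int_{\mathcal T}\beta\ge1/T$. By (7), $\mathsf E[VU_\sigma]\ge\frac12$ for a.e. $\sigma\in\mathcal T$. The second term of $y_{t_1}$ and (11) now give
$$\Phi_{t_1}\ge\frac{\underline x}{4T}\,e^{-(2I+\mu)M}.$$

In both cases $\Phi_{t_1}\ge\exp(-C\log^2T)$, which contradicts (15) for large $T$. ∎

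### D. Proof of Theorem 2

Throughout this subsection, fix a memoryless signal of rate at most $I$ and an MFE. We use time reversal for Lévy processes: $(L_t-L_{(t-r)-})_{0\le r<t}$ has the law of $(L_r)_{0\le r<t}$.

The first lemma bounds transmission from above.

**Lemma 1.** Let $B:=-\log\mathsf Ee^{L_1/2}\ge0$. For $0<\tau\le t_1\le t_2$ and $p\in[0,1]$,
$$\int_{t_1}^{t_2}\beta_\sigma\max\big\{1-R_0m(p)S_{t_1},\,1-\lambda(t_2-\sigma)\big\}\,d\sigma\le\min\Big\{\frac{A_{t_1}}\mu,\frac{\sqrt{K_\tau}}B\Big\}+K_\tau p\,(t_2-t_1).$$

*Proof.* For a.e. $t\ge t_1$, (6) gives $\beta_t\le\mathsf E\min\{y_t,K_\tau\}$. Also,
$$y_t\le y_{t_1}Z_{t_1,t}+\lambda x_{t_1}\int_{t_1}^t\beta_\sigma Z_{\sigma,t}\,d\sigma.$$
The function $\min\{\cdot,K_\tau\}$ is increasing, concave and subadditive, and the factors $Z$ are independent of $\mathcal Y_{t_1}$. Jensen's inequality and time reversal give
$$\beta_t\le g_t+\mathsf E\min\Big\{\lambda S_{t_1}\int_{t_1}^t\beta_\sigma Z_{0,t-\sigma}\,d\sigma,\ K_\tau\Big\},$$
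where
$$g_t:=\mathsf E\min\{A_{t_1}Z_{t_1,t},K_\tau\}\le\min\big\{A_{t_1}e^{-\mu(t-t_1)},\ \sqrt{K_\tau}\,e^{-B(t-t_1)}\big\}.$$

Let $\psi$ attain (8), and put $k(r)=\lambda S_{t_1}\mathsf E[(1-\psi)Z_{0,r}]$. Since $\min\{v,K_\tau\}\le(1-\psi)v+\psi K_\tau$,
$$\beta_t\le g_t+K_\tau p+\int_{t_1}^tk(t-\sigma)\beta_\sigma\,d\sigma.$$
Integrate over $[t_1,t_2]$, and use $0\le k\le\lambda$ and $\int_0^\infty k=R_0m(p)S_{t_1}$. ∎

The second lemma limits how long the population can remain supercritical.

**Lemma 2.** For each $\varepsilon>0$ there is $C_1(\varepsilon)\ge1$ such that, for $p\in(0,1]$,
$$R_0m(p)S_t\ge1+\varepsilon\quad\Longrightarrow\quad t\le C_1(\varepsilon)\Big(\frac1p+\frac{1+I}{\sqrt p}\Big).$$

*Proof.* Let $\theta=1/(4\lambda)$. Choose an integer multiple $h\ge1$ of $\theta$, and then $c>0$, such that
$$R_0e^{-\mu h}\le\varepsilon/4,\qquad Kc\le\min\{\underline x,\tfrac14\},\qquad R_0(\lambda h+K)c\le\varepsilon/4.$$
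Consider the windows $[jh,(j+1)h]$ for $1\le j\le N:=\lfloor t/h\rfloor-1$. Let $b_j$ be the essential infimum of $\beta$ on window $j$.

Call a window *low* if $A\le cp$ on it, and *moderate* if $A\le c\sqrt p$ on it. Every low window is moderate. Let $N_1$ count the windows that are not low and $N_2$ those that are not moderate. By (10), $N_1\le C/p$ and $N_2\le C/\sqrt p$. From (2) and (4),
$$\beta_r=a_0\mathsf E[U_rZ_{0,r}]+\lambda\int_0^r\beta_\sigma\,\mathsf E[U_rU_\sigma x_\sigma Z_{\sigma,r}]\,d\sigma.\tag{16}$$

**Step 1: Any two moderate windows.** For a.e. $\sigma,r$ in moderate windows, (7) gives $\mathsf E[1-U_\sigma U_r]\le\sqrt p/2$. Apply (11) to each term of (16). For moderate windows $j$ and $i<j$, this gives
$$\log b_j\ge-C(1+I)j,\qquad\log b_j\ge\log b_i-C(1+I)(j-i).\tag{17}$$

**Step 2: Adjacent moderate windows $j,j+1$.** Take $\sigma<r$ in their union with $d:=r-\sigma\le\theta$. Define
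$$f(L_r-L_\sigma)=\mathsf E[1-U_\sigma U_r\mid L_r-L_\sigma],\qquad w=\mathsf E[U_\sigma U_re^{L_r-L_\sigma}].$$
The test $\psi=f(L_d)f(L_{2d}-L_d)$ has $\mathsf E\psi\le p$. It also has $\mathsf E[\psi e^{L_v}]=(1-w)^2$ for all $v\ge2d$. Hence
$$\frac1{R_0}\le m(p)\le1-e^{-2\mu d}(1-w)^2\le2\mu\theta+2w.$$
Since $2\mu\theta=1/(2R_0)$, we get $w\ge1/(4R_0)$.

By (16), $\beta_r\ge c'\int_{r-\theta}^r\beta$ for a.e. $r$ in window $j+1$, where $c'=\lambda\underline xe^{-\mu\theta}/(4R_0)$. Apply this successively on $2h/\theta$ intervals of length $\theta/2$ to obtain
$$\log b_{j+1}\ge\log b_j-C.\tag{18}$$

**Step 3: Adjacent low windows $j,j+1$.** Let $b=\min\{b_j,b_{j+1}\}$, which is positive by (17). For $r$ in window $j+1$, put $r'=r-h$ and $W'=\mu\int_{r'}^rZ_{\sigma,r}\,d\sigma$.

For $\sigma\in[r',r]$, the variable $x_{r'}-U_\sigma x_\sigma$ is nonnegative and $\mathcal Y_\sigma$-measurable. Its mean is at most $S_{r'}-S_\sigma+\mathsf E[1-U_\sigma]\le(\lambda h+K)c$. So (16) gives
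$$\beta_r\ge b\big(R_0\,\mathsf E[x_{r'}U_rW']-\varepsilon/4\big).$$

Let $\mathsf E'$ be expectation under the density $x_{r'}/S_{r'}$. Then $\mathsf E'[1-U_r]\le Kcp/\underline x\le p$. Because $W'$ is independent of $\mathcal Y_{r'}$, its law under this density is that of $W_h:=\mu\int_0^hZ_{0,v}\,dv$ under $\mathsf P$. Write $\mathsf E'[1-U_r\mid W']=f(W')$ and use the test $f(W_h)$ in (8). Since $\mathsf E[W-W_h]=e^{-\mu h}$,
$$\mathsf E'[U_rW']\ge m(p)-e^{-\mu h}.$$
As $S_{r'}\ge S_t$, it follows that $\beta_r\ge(1+\varepsilon/2)b$. This forces $b=b_j$, and so
$$b_{j+1}\ge(1+\varepsilon/2)\,b_j.\tag{19}$$

**Step 4: Counting.** If no window is moderate, then $N\le N_2$ and we are done. Otherwise, follow $\log b_j$ through the moderate windows in order. The first has index at most $N_2+1$. The steps that skip windows have total length at most $2N_2$. At most $2N_1$ adjacent pairs fail to be both low. Since $b_j\le1$, inequalities (17)–(19) give
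$$0\ge(N-1-2N_1)\log(1+\varepsilon/2)-2CN_1-C(1+I)(3N_2+1).$$
This bounds $N$, and hence $t$, as claimed. ∎

The third lemma excludes late waves.

**Lemma 3.** For each $\delta>0$ there is $C_2(\delta)$ such that $A_t\le\delta$ for all $t\ge C_2(\delta)(1+I)$.

*Proof.* Take $\eta\in(0,1)$, and set $p=\eta^2$ and $t_*=3C_1(\eta)(1+I)/\eta^2$. By Lemma 2, $R_0m(p)S_r<1+\eta$ for $r\ge t_*$.

Let $t\ge t_*+1/\eta$. By (9), some $t_1\in[t-1/\eta,t]$ has $A_{t_1}\le\eta/\mu$. Apply Lemma 1 with any $t_2\in[t_1,t]$. Its weight is at least $\frac12$ when $\sigma\ge t_2-1/(2\lambda)$, and at least $-\eta$ elsewhere. Using (9) again,
$$\int_{\max\{t_1,\,t_2-1/(2\lambda)\}}^{t_2}\beta_\sigma\,d\sigma\le2\eta\,(\mu^{-2}+K+\mu^{-1}).$$
Summing a geometric series,
$$A_t\le A_{t_1}+\lambda\int_{t_1}^te^{-\mu(t-\sigma)}\beta_\sigma\,d\sigma\le C'\eta,$$
with $C'$ independent of $\eta$. Take $\eta\le\delta/C'$. ∎

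**Completion of the proof.** Choose $\delta$ small, and then $C\ge\max\{3C_1(\varepsilon),C_2(\delta)\}$ large, so that
$$\frac{2\lambda}\varepsilon\Big(\frac\delta\mu+\frac KC\Big)\le\frac\varepsilon2.$$
Let $t\ge t_0$.

For the upper bound, take $p=C/t$. The time bound in Lemma 2 is then at most $2C_1(\varepsilon)t/C<t$, so $R_0m(p)S_t<1+\varepsilon$. Together with $S_t\le S_{t_0}\le1$, this gives $S_t\le\mathcal S(p)+\varepsilon$.

For the lower bound, take $p=1/(Ct)$ and suppose $S_t<\mathcal S(p)-\varepsilon/2$. Choose $t_1\in[t_0,t]$ with $S_{t_1}=\mathcal S(p)-\varepsilon/2$. Then $R_0m(p)S_{t_1}\le1-\varepsilon/2$. Lemmas 1 and 3 give
$$S_{t_1}-S_t\le\lambda\int_{t_1}^t\beta_\sigma\,d\sigma\le\frac{2\lambda}\varepsilon\Big(\frac\delta\mu+\frac KC\Big)\le\frac\varepsilon2.\qquad∎$$

### E. Proofs of Corollary 2 and Theorem 1, part 2

**The Gaussian ROC.** Dufresne's identity [18] states that, for a standard Brownian motion $\mathcal B$ and $\nu>0$, the integral $\int_0^\infty e^{2(\mathcal B_s-\nu s)}ds$ has the law of $1/(2\Gamma_\nu)$. Here $\Gamma_\nu$ is a gamma variable with shape $\nu$ and unit scale.

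For the Gaussian signal of rate $g\ge\mu$, put $\kappa=\mu/g$. By scaling, $W$ has the law of $\kappa/\Gamma_{1+\kappa}$. Threshold tests therefore give
$$p=\mathsf P(\Gamma_{1+\kappa}<z),\qquad1-m(p)=\mathsf P(\Gamma_\kappa<z).$$
For $z\le1$, we have $\mathsf P(\Gamma_\kappa<z)=z^\kappa+O(\kappa)$ and $p/z^{1+\kappa}\in[1/(2e),1]$. Since $|v^{1+\kappa}-v|\le\kappa$ on $[0,1]$, also $p^\kappa=z^\kappa+O(\kappa)$. For $z\ge1$, both $p^\kappa$ and $1-m(p)$ are $1-O(\kappa)$ by monotonicity. Thus
$$m(p)=1-p^{\mu/g}+O(1/g)\quad\text{uniformly in }p\in[0,1].\tag{20}$$

**The initial period.** Suppose $L$ is the sum of a Gaussian signal of rate $g$ and an independent memoryless signal. Adding a component cannot increase $m$ or decrease $B$. So $B\ge g/4$, and $m(g^{-6})\to0$ as $g\to\infty$ by (20).

Apply Lemma 1 with $t_1=\tau$, $t_2=g^5$ and $p=g^{-6}$. It gives $\int_\tau^{g^5}\beta\to0$. Since $s_0-S_\tau\le\lambda\tau$ and $\tau>0$ is arbitrary,
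$$S_{g^5}\to s_0\quad\text{as }g\to\infty,\tag{21}$$
uniformly over the second component and the MFE.

**Proof of Corollary 2.** Fix $\varepsilon$, and take $C$ and $t_0$ from Theorem 2. For large $I$ we have $t_0\le I^5$. On $[0,t_0]$, both $S_t$ and the claimed curve tend uniformly to $s_0$, the former by (21).

For $t\ge t_0$, (20) shows that $m(C/t)$ and $m(1/(Ct))$ both equal $1-(1+t)^{-\mu/I}+o(1)$, uniformly in $t$. The map $v\mapsto\min\{s_0,1/(R_0v)\}$ is Lipschitz on $[0,1]$. So Theorem 2 bounds the error by $\varepsilon+o(1)$. ∎

**Proof of Theorem 1, part 2.** Choose $\eta>0$ so that $k_1:=\xi/(1+2\eta)\ge\xi-\lambda\varepsilon/3$. Combine tests with rates $k_1$ and $k_0=T^{-1-\eta}$ with an independent Gaussian signal of rate $g=\sqrt{\log T}$. Both KL rates are at most $k_1(1+\eta)\log T+g+O(1)$, which is below $\xi\log T$ for large $T$.

Apply Theorem 2 with accuracy $\varepsilon/3$. For large $T$ we have $t_0\le g^5\le T$, so $S_{t_0}\to s_0$ by (21).

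Let $\psi$ indicate a positive result in $[0,T^{\eta/2}]$. Then $\mathsf E\psi\le T^{-1-\eta/2}\le1/(CT)$, and hence
$$m\Big(\frac1{CT}\Big)\le\int_0^\infty\mu e^{-\mu r}e^{-k_1\min\{r,T^{\eta/2}\}}dr=\frac\mu{\mu+k_1}+o(1).$$
Therefore $S_T\ge\min\{s_0,(\mu+k_1)/\lambda\}-\varepsilon/3-o(1)$, which proves the claim. ∎

### F. Proof of Theorem 3

The obstacle is that the product $\beta U$ is not continuous under weak convergence. We approximate the game and then use optimality to rule out oscillations of $\beta$.

**Setting.** Let $\mathbb B$ be the set of measurable maps $[0,\infty)\to[0,1]$ with the weak* topology. It is compact and metrizable. Give paths of $L$ the Skorokhod topology. For $u,w\in\mathbb B$, define $x,y$ by (2) with $w$ in place of $\beta U$. Write $\mathsf J[u,w;\alpha]$ for the resulting cost (3) with $U=u$.

Call a law of $(L,u,w)$, or of $(L,u)$, *admissible* if $L$ has the prescribed law and its increments after each $t$ are independent of all coordinates up to $t$. These constraints are linear. They are closed because $L$ has no fixed discontinuities. The marginal of $L$ is fixed, so the admissible laws form a compact convex set. Limits of left averages give progressively measurable versions of $u$ and $w$.

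When $(L,u,w)$ converges, $x$ converges locally uniformly, and $y$ converges a.e. and locally boundedly. So the integrals of $y,ux,uy,wx,wy$ against a bounded, compactly supported function of time are continuous. Each is dominated by an integrable function of $L$ alone. Their expectations are therefore continuous on admissible laws. Since $\mathsf E(x_t+y_t)\le1$, the cost is jointly continuous in the law and in $\alpha$ under pointwise convergence. Period averages of the activity level are also continuous, because the recovered fraction is an integral of $A$ against a bounded kernel.

**Step 1: Approximate equilibria.** Restrict $\beta$ to $[0,1]$-valued functions that are constant on dyadic cells of length $2^{-n}$. Under (R3), restrict $\alpha$ likewise to be constant on periods. Give both the product topology.

Map $\beta$, $\alpha$ and an admissible law of $(L,u)$ to three objects, each computed with $w=\beta u$:

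- the cell averages of $\mathsf E[uy]$;
- the reward prescribed by the rule;
- the set of admissible laws that minimize the cost given $\beta,\alpha$.

The cost is affine in the law. This correspondence on a compact convex set therefore has a closed graph and nonempty convex values. By [19], it has a fixed point $(\beta^n,\alpha^n,u^n)$.

Pass to a subsequence along which $(L,u^n,\beta^nu^n)\to(L,u,w)$ in law and $\alpha^n\to\alpha$ pointwise. By the Young measure theorem [20], we may also assume that there are probability measures $\nu_t$ on $[0,1]$ with
$$G(t,\beta^n_t)\rightharpoonup\int G(t,b)\,\nu_t(db)$$
for every bounded $G$ that is measurable in $t$ and continuous in $b$.

Let $f$ be a dyadic step function of compact support. For large $n$, the fixed-point property gives $\int f\beta^n=\mathsf E\int fu^ny^n$ and $\int f(\beta^n)^2=\mathsf E\int f\beta^nu^ny^n$. In the limit, for a.e. $t$,
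$$\beta_t:=\int b\,\nu_t(db)=\mathsf E[u_ty_t],\qquad\int b^2\,\nu_t(db)=\mathsf E[w_ty_t].\tag{22}$$
The reward rule also passes to the limit.

**Step 2: Least exposure.** For $v\in[0,1]$ set
$$\ell_t(v)=\sup_{c\in\mathbb R}\Big\{cv-\int(c-b)^+\nu_t(db)\Big\}.$$
Then $0\le\ell_t(v)\le\beta_tv$, with equality on the right if $\nu_t$ is a point mass or $v\in\{0,1\}$. Passing to the limit in $\beta^nu^n\ge cu^n-(c-\beta^n)^+$ for rational $c$ gives $w\ge\ell(u)$.

We claim that every admissible control $v$ satisfies
$$\mathsf J[u,w;\alpha]\le\mathsf J[v,\ell(v);\alpha].\tag{23}$$
Let $\chi(z)=1/(1+e^{-z})$ and $\eta>0$. Choose $c_t\in[-\infty,\infty]$ so that $\int\chi((c_t-b)/\eta)\,\nu_t(db)=v_t$. The controls $v_t^n=\chi((c_t-\beta^n_t)/\eta)$ are admissible. Along each sample path,
$$v^n\rightharpoonup v,\qquad\beta^nv^n\rightharpoonup w^\eta,\qquad w^\eta_t:=\int b\,\chi((c_t-b)/\eta)\,\nu_t(db).$$
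As before, $w^\eta\ge\ell(v)$, with equality where $c_t$ is infinite. Elsewhere, taking $c=c_t$ in the definition of $\ell$ gives
$$w^\eta-\ell(v)\le\eta\sup_z|z|\chi(-|z|)\le\eta.$$
By optimality, $\mathsf J[u^n,\beta^nu^n;\alpha^n]\le\mathsf J[v^n,\beta^nv^n;\alpha^n]$. Letting $n\to\infty$ and then $\eta\to0$ proves (23).

**Step 3: No excess exposure.** Put $D_t=\exp\big(-\lambda\int_0^t(w-\ell(u))\big)$. Using an independent exponential variable, construct a time $\zeta$ whose conditional survival function given $(L,u,w)$ is $D$. Then $v_t=u_t1_{t<\zeta}$ is admissible.

Let $x',y'$ be the processes (2) for the exposure $\ell(u)$. We have $Dx'=x$. Since $D$ is nonincreasing and $\ell(u)\le w$, also $Dy'\le y$. Hence
$$\begin{aligned}\mathsf J[v,\ell(v);\alpha]&=\mathsf E\int_0^\infty e^{-\gamma t}D_t\Big(u_t\big((1-\alpha_t)y'_t-\alpha_tx'_t\big)+\lambda\bar\phi\,\ell_t(u_t)x'_t\Big)dt\\&\le\mathsf J[u,w;\alpha]-\lambda\bar\phi\,\mathsf E\int_0^\infty e^{-\gamma t}\big(w_t-\ell_t(u_t)\big)x_t\,dt.\end{aligned}$$
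By (23) and $\bar\phi>0$, it follows that $w=\ell(u)\le\beta u$.

Now (22) gives $\int b^2\,\nu_t(db)\le\beta_t^2$. So $\nu_t$ is a point mass, and $\ell_t(v)=\beta_tv$ for all $v$. Thus $w=\beta u$, equation (22) is the consistency condition (4), and (23) says that $u$ is optimal. Therefore $(u,\beta,\alpha)$ is an MFE. ∎
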